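# SAMPLE-PATH SOLUTION OF POLYHEDRAL VARIATIONAL INEQUALITIES: A SHORT CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the convergence theorem of Gürkan, Özge, and Robinson for stochastic variational inequalities. The theorem assumes a polyhedral feasible set, continuous approximating functions that almost surely converge continuously, and a solution at which the derivative of the limit function satisfies a coherent orientation condition. It asserts that the approximating problems eventually have nearby solutions, with error at most a constant times the uniform error in the function. Beyond elementary convexity, the proof uses only Cramer's rule and Brouwer's fixed-point theorem. It also shows that the derivative need not be strong.

## 1 INTRODUCTION

This paper gives an elementary proof of Theorem 1 of Gürkan, Özge, and Robinson (1996). In this section we recall what that theorem does, say where its difficulty lies, and describe a way around the difficulty.

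Suppose that one wants to solve a variational inequality over a polyhedral convex set $C$, but that its defining function $f_\infty$ is available only through simulation estimates $f_n$. The sample-path method freezes the random numbers and solves the problem defined by $f_n$. The theorem justifies this near a solution $x_0$ of the limit problem, provided that the $f_n$ are continuous and converge suitably, and that the derivative $M$ of $f_\infty$ at $x_0$ satisfies a determinant condition called *coherent orientation*.

The difficulty is to get from signs of determinants to existence of solutions. One way is to prove that a certain piecewise linear map is a homeomorphism, which is a substantial theorem of Robinson (1992). Another is to compute the topological degree of that map.

We need neither. From the determinants we extract a single fact: $M$ sends no nonzero vector of a face of the critical cone into the polar of that face. This follows by a short induction modeled on Gale and Nikaidô (1965). We then multiply $f_n$ by a fixed matrix and solve the resulting problem on a small compact piece of $C$, where Brouwer's theorem applies. Two choices of test point show that every solution of this truncated problem obeys the desired error bound. The bound makes the truncation inactive, so the one estimate yields existence as well.

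Three sections follow. Section 2 sets out the definitions, states the theorem, and discusses earlier work. Section 3 contains the proof, and Section 4 gives a summary.

## 2 VARIATIONAL INEQUALITIES AND COHERENT ORIENTATION

In this section we fix notation and put the hypotheses into the form in which we use them. We then state the theorem and compare our argument with others.

Let $C\subset\mathbb R^k$ be closed and convex, let $\Phi\subset\mathbb R^k$ be open, and let $f:\Phi\to\mathbb R^k$. A point $x\in C\cap\Phi$ solves the *variational inequality* defined by $f$ and $C$ if

$$\langle f(x),c-x\rangle\ge 0\quad\text{for each } c\in C. \tag{1}$$

Equivalently, $-f(x)$ belongs to the normal cone $N_C(x)$. Equivalently again, $x=\Pi_C(x-f(x))$, where $\Pi_C$ is the Euclidean projector on $C$. We write $B(x,r)$ for the closed Euclidean ball, and $S^\circ=\{v\in\mathbb R^k\mid \langle v,s\rangle\le0\text{ for each }s\in S\}$ for the polar of a cone $S$. The tangent cone is $T_C(x)=N_C(x)^\circ$.

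**Definition 1** *Functions $f_n:\Phi\to\mathbb R^k$ converge continuously to $f_\infty:\Phi\to\mathbb R^k$, written $f_n\xrightarrow{c}f_\infty$, if $f_n(x_n)\to f_\infty(x)$ whenever $x_n\to x$ in $\Phi$.*

It is well known that such convergence is uniform on compact subsets of $\Phi$. Indeed, otherwise there are $\varepsilon>0$, increasing indices $n_j$, and points $x_j\to x$ in $\Phi$ with $\|f_{n_j}(x_j)-f_\infty(x_j)\|>\varepsilon$. By pointwise convergence there are increasing indices $m_j$ with $f_{m_j}(x_j)-f_\infty(x_j)\to0$. But $f_{n_j}(x_j)$ and $f_{m_j}(x_j)$ both tend to $f_\infty(x)$ (use the point $x$ at the missing indices), a contradiction.

Now let $C$ be polyhedral. The *critical cone* at $z\in\mathbb R^k$ is the polyhedral cone

$$K=K(z)=T_C(\Pi_C(z))\cap(z-\Pi_C(z))^\perp .$$

A $k\times k$ matrix $M$ induces the *normal map* $M_K=M\Pi_K+I-\Pi_K$. Throughout, "face" means nonempty face. Each face $F$ of $K$ determines a $k$-dimensional cell $F+N_F$, where $N_F=K^\circ\cap F^\perp$ is the normal cone of $K$ on the relative interior of $F$. On this cell $\Pi_K$ agrees with the orthogonal projector $P_F$ on $\operatorname{span}F$, so $M_K$ agrees with

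$$A_F=MP_F+I-P_F .$$

The map $M_K$ is *coherently oriented* if the determinants of all the $A_F$ have the same nonzero sign.

Let $M[F]$ denote the restriction of $P_FM$ to $\operatorname{span}F$. Since $A_F$ is the identity on $F^\perp$, it is block triangular and $\det A_F=\det M[F]$, with value $1$ if $F=\{0\}$. Thus coherent orientation says that the numbers $\det M[F]$ have the same nonzero sign.

**Theorem 1** *Let $\Phi\subset\mathbb R^k$ be open, let $C\subset\mathbb R^k$ be polyhedral and convex, and let $x_0\in\Phi$ and $f_\infty:\Phi\to\mathbb R^k$. Let $f_1,f_2,\dots$ be random functions from $\Phi$ to $\mathbb R^k$ on a probability space $(\Omega,\mathcal F,\mathbb P)$. Put $z_0=x_0-f_\infty(x_0)$, and suppose that:*

*a. Almost surely, every $f_n$ is continuous and $f_n\xrightarrow{c}f_\infty$.*

*b. The point $x_0$ solves (1) for $f=f_\infty$.*

*c. The Fréchet derivative $M=df_\infty(x_0)$ exists, and $M_{K(z_0)}$ is coherently oriented.*

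*Then there are a number $\lambda>0$, a compact set $C_0$ with $x_0\in C_0\subset C\cap\Phi$, a neighborhood $V\subset\Phi$ of $x_0$, and a null set $\Delta\subset\Omega$ for which the following holds. Define*

$$\xi_n(\omega)=\sup_{x\in C_0}\|f_n(\omega,x)-f_\infty(x)\|,$$

$$X_n(\omega)=\{x\in C\cap V\mid \langle f_n(\omega,x),c-x\rangle\ge0\text{ for each }c\in C\}.$$

*For each $\omega\notin\Delta$ there is an integer $N_\omega$ such that, whenever $n\ge N_\omega$, the set $X_n(\omega)$ is nonempty, compact, and contained in $B(x_0,\lambda\xi_n(\omega))$.*

This is the theorem of Gürkan *et al.* (1996), except that they require the derivative in (c) to be strong. We close the section by relating our proof to earlier work.

Gürkan *et al.* (1996) print no proof; the journal version is Gürkan *et al.* (1999). Our comparison is with the argument that their normal-map formulation indicates. One first reduces $C$ locally to $K$. One then shows that $M_K$ is a homeomorphism (Robinson 1992) and transfers invertibility to the nonlinear problem by a nonsmooth implicit-function theorem (Robinson 1991). Finally one applies Brouwer's theorem through the local inverse. Ralph (1993) and Ioffe (2015) give other proofs of the homeomorphism theorem. Of these four steps we retain only the use of Brouwer's theorem. We do not obtain local invertibility, which Theorem 1 does not assert.

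Gowda and Pang (1994) and Facchinei and Pang (2003, Chapter 5) study stability by degree theory. A coherently oriented piecewise affine map has nonzero degree (see, for example, Radons 2017), so this approach can also bypass the homeomorphism theorem. It still needs the local reduction to $K$, together with the topological degree, its homotopy invariance, and its evaluation at regular values. Our proof uses none of these.

The ideas that we borrow are mostly older. Gale and Nikaidô (1965) proved that if $M$ has positive principal minors, then $u\ge0$ and $Mu\le0$ force $u=0$. Lemma 1 below carries their induction from the orthant to a general polyhedral cone. Ioffe (2015, Theorem 5.6) proves a closely related statement about cones as a step toward invertibility, starting from metric regularity instead of determinants. Solving a variational inequality on a compact set and then showing the truncation to be inactive is a classical device; see Hartman and Stampacchia (1966) and Karamardian (1972). Our multiplication by a fixed matrix is a form of the elimination of free variables in Robinson (1980). What this paper contributes is the way these pieces are combined, in particular the truncation and test points that give estimate (7).

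## 3 PROOF OF THE THEOREM

In this section we prove one lemma and then the theorem. We use the elementary properties of faces of polyhedral sets (Rockafellar 1970, Sections 18 and 19). We also use Brouwer's theorem: a continuous map of a nonempty compact convex subset of $\mathbb R^k$ into itself has a fixed point.

**Lemma 1** *Let $K$ be a polyhedral convex cone and let $M_K$ be coherently oriented. Then there is $\mu>0$ such that for every face $F$ of $K$,*

$$\|u\|\le\mu\operatorname{dist}(Mu,F^\circ)\quad\text{for each }u\in F. \tag{2}$$

*Proof.* There are finitely many faces, and the distance in (2) is continuous and positively homogeneous in $u$. By compactness of the unit sphere it suffices to show that $u\in F$ and $Mu\in F^\circ$ imply $u=0$. We use induction on $\dim F$.

If $F$ is a subspace, then $M[F]u=0$, so $u=0$. Otherwise $F$ has a facet $E$. Let $b\in\operatorname{span}F$ be its outward unit normal, so that $b\perp E$ and $b\in F^\circ$, and let $y=M[F]^{-1}b$. In an orthonormal basis of $\operatorname{span}E$ completed by $b$, Cramer's rule gives

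$$\langle b,y\rangle=\frac{\det M[E]}{\det M[F]}>0 .$$

Hence there is a largest $t\ge0$ for which $u'=u+ty$ lies in $F$, and this $u'$ lies in a proper face $F'$ of $F$. For each $p\in F$,

$$\langle Mu',p\rangle=\langle Mu,p\rangle+t\langle b,p\rangle\le t\langle b,p\rangle\le0 . \tag{3}$$

In particular $Mu'\in(F')^\circ$, so $u'=0$ by induction. Since $b$ is a nonzero vector of $\operatorname{span}F$, some $p\in F$ has $\langle b,p\rangle<0$, and then (3) forces $t=0$. Thus $u=u'=0$. ∎

*Proof of Theorem 1.* Translate so that $x_0=0$, and put $a=f_\infty(0)$ and $T=T_C(0)$. Write $T=\{x\mid Hx\ge0\}$, where the rows of $H$ come from the constraints of $C$ active at $0$ (take $H=0$ if there are none). Then $C$ and $T$ coincide on an open neighborhood $U\subset\Phi$ of $0$. By (b) we have $\langle a,\cdot\rangle\ge0$ on $T$ and $\Pi_C(z_0)=0$, so the critical cone is $K=T\cap a^\perp$. Take $\mu$ from Lemma 1 and set $\lambda=2\mu$.

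*Step 1: Choice of $V$ and $C_0$.* A face $F$ of $T$ with $a\perp F$ is a face of $K$, and every other face of $T$ satisfies $a\notin F^\circ$. The subspace $L=\ker H$ is a face of the first kind. Put

$$P=P_L,\qquad A=A_L=MP+I-P,\qquad Q=(I-P)A^{-1}.$$

Here $A$ is invertible by (c). It fixes each point of $L^\perp$, so $Qa=a$. The cones $F^\circ$ are closed and finite in number, so there is $\delta>0$ such that for every face $F$ of $T$,

$$\|q-a\|\le2\delta\ \text{ and }\ Qq\in F^\circ\quad\Longrightarrow\quad a\perp F. \tag{4}$$

The function $\max\{\|Hx\|_\infty,\|Px\|\}$ is a norm on $\mathbb R^k$. Let $V$ be a closed ball about $0$ in this norm, with radius $\rho>0$ so small that $V\subset U$ and, for each $x\in V$,

$$\|f_\infty(x)-a\|\le\delta,\qquad \|f_\infty(x)-a-Mx\|\le\frac{\|x\|}{2\mu}. \tag{5}$$

Define the compact convex set

$$C_0=C\cap V=\{x\mid 0\le (Hx)_i\le\rho\text{ for each }i,\ \|Px\|\le\rho\}.$$

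Let $\Delta$ be a null set outside which (a) holds, and fix $\omega\notin\Delta$. Then $\xi_n(\omega)\to0$, so there is $N_\omega$ such that $\xi_n(\omega)\le\delta$ and $B(0,\lambda\xi_n(\omega))\subset\operatorname{int}V$ for $n\ge N_\omega$. Fix such an $n$, and write $f$, $\xi$, $X$ for $f_n(\omega,\cdot)$, $\xi_n(\omega)$, $X_n(\omega)$.

*Step 2: The truncated problem.* Put $g=A^{-1}f$, and let $Y$ be the set of $x\in C_0$ such that

$$\langle g(x),c-x\rangle\ge0\quad\text{for each }c\in C_0. \tag{6}$$

These are the fixed points of the continuous map $x\mapsto\Pi_{C_0}(x-g(x))$ of $C_0$ into itself. So $Y$ is compact, and it is nonempty by Brouwer's theorem.

*Step 3: The estimate.* Let $x\in Y$, and consider the face

$$F=\{y\in T\mid (Hy)_i=0\text{ whenever }(Hx)_i=0\}$$

of $T$. Put $w=Pg(x)$ and $v=(I-P)g(x)=Qf(x)$. Then $f(x)=Ag(x)=Mw+v$, and $x-w\in F$ because $Hw=0$. We make two choices of $c$ in (6).

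First take $c=x-Px$, which lies in $C_0$ because $Hc=Hx$ and $Pc=0$. This gives $\langle w,x\rangle\le0$, and hence $\|x\|\le\|x-w\|$.

Next, for $y\in F$ take $c=x-t(I-P)y$. For small $t>0$ this lies in $C_0$, because $0\le Hc\le Hx$ and $Pc=Px$. This gives $\langle v,y\rangle\le0$, and hence $v\in F^\circ$.

Since $\|f(x)-a\|\le\xi+\delta\le2\delta$, (4) shows that $a\perp F$. Thus $F$ is a face of $K$ and $v-a\in F^\circ$. By (2) and (5),

$$
\begin{aligned}
\|x\|\le\|x-w\|&\le\mu\,\|M(x-w)-(v-a)\|\\
&=\mu\,\|a+Mx-f(x)\|\ \le\ \mu\xi+\tfrac12\|x\|.
\end{aligned}
\tag{7}
$$

Therefore $Y\subset B(0,\lambda\xi)\subset\operatorname{int}V$.

*Step 4: Removal of the truncation.* For $x\in C_0$ we have $N_C(x)=N_T(x)\subset L^\perp$, because $x+L\subset T$. So the bijection $A$ fixes each point of $N_C(x)$, and

$$X=\{x\in C_0\mid -g(x)\in N_C(x)\},\qquad Y=\{x\in C_0\mid -g(x)\in N_{C_0}(x)\}.$$

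Now $N_C(x)\subset N_{C_0}(x)$, with equality when $x\in\operatorname{int}V$. Since $Y\subset\operatorname{int}V$, it follows that $X=Y$. By Steps 2 and 3, this set is nonempty, compact, and contained in $B(0,\lambda\xi)$. ∎

Two examples show how much the tools contribute. First, Lemma 1 is not the homeomorphism theorem in another form. Take

$$K=\mathbb R^2_+,\qquad M=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$

Then (2) holds for some $\mu$, because $\langle Mu,u\rangle>0$ for nonzero $u\in K$. Yet $M_K$ is not injective: it sends both $(1,1)$ and $(3,-3)$ to $(3,3)$. The proof of Theorem 1 still applies to such matrices. It uses coherent orientation only through (2) and the invertibility of $A$, and the latter follows from (2) with $F=L$.

Second, Theorem 1 contains Brouwer's theorem, so every proof must use that theorem or do work that establishes it. Let $\phi$ be a continuous map of a nonempty compact convex set $D\subset\mathbb R^k$ into itself. Take $C=\Phi=\mathbb R^k$, $x_0=0$, $f_\infty(x)=x$, and $f_n(x)=x-n^{-1}\phi(\Pi_D(nx))$. The hypotheses hold, so some $f_n$ has a zero $x$. Then $nx$ lies in $D$ and is a fixed point of $\phi$.

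## 4 CONCLUSIONS

We have proved the convergence theorem of Gürkan, Özge, and Robinson for polyhedral variational inequalities, with all of its conclusions and with an ordinary Fréchet derivative in place of a strong one. Coherent orientation enters through Cramer's rule, and topology enters through one application of Brouwer's theorem. A single estimate for a truncated problem then gives existence, compactness, and the error bound, without a homeomorphism theorem, an implicit-function theorem, or degree theory.
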